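# Splitting Maximal Prime Subgraphs of Bayesian Networks by Nearly Complete Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal prime subgraph decomposition often leaves a large part of a Bayesian network in one piece. In this paper we ask how far such a piece is from being decomposable: how many variables must be instantiated, or how many fill-in edges added, before it has a complete separator? We show that both problems are NP-hard. For arbitrary graphs on $n$ nodes, with no bound on the size of the separator, we decide in deterministic time $2^k n^{O(1)}$ whether $k$ instantiations suffice. For every fixed $\varepsilon>0$ we also approximate the minimum weight of the instantiated variables within a factor $2+\varepsilon$ in randomized polynomial time, by inspecting the maximal prime subgraphs of random induced subgraphs. Under standard complexity conjectures, neither the factor 2 nor the exponential dependence on $k$ can be avoided. The fill-in problem is shown to be fixed-parameter tractable in the number of added edges. Finally, a graph has at most $n$ incomplete maximal subgraphs that stay prime under any $k$ instantiations, and we compute them in time $2^k n^{O(1)}$.

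## Introduction

A graph with a complete separator can be treated one side at a time. Such separators can be found in polynomial time (Whitesides 1981; Tarjan 1985), and splitting along them leads to a unique family of maximal prime subgraphs (Leimer 1993). Olesen & Madsen (2001) made this decomposition part of the compilation of Bayesian networks and proposed it as a basis for divide and conquer triangulation and hybrid propagation.

Their experiments also show where the method stops. One maximal prime subgraph is typically large, sometimes with half of all the variables, and the decomposition says nothing about its interior. It may have no useful separator, or it may have a large separator that just fails to be complete. Two standard operations can repair such a separator: conditioning on variables (Pearl 1988) and adding fill-in edges. We ask how many operations are needed, either to obtain some decomposition or to separate two prescribed variables.

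Bodlaender & Koster (2006) find separators that are complete up to one node by decomposing $G-v$ for every node $v$. For $k$ nodes this approach requires about $n^k$ decompositions. Parameterized algorithms for constrained separators (Marx, O'Sullivan, & Razgon 2013) are efficient when the whole separator is small. Here the separator may be arbitrarily large, and the graph may have exponentially many maximal complete sets. We know of no earlier fixed-parameter or constant-factor algorithm for this setting.

Our main results concern conditioning. They are an exact algorithm with running time $2^k n^{O(1)}$ (theorem 5) and a randomized $(2+\varepsilon)$-approximation, polynomial for fixed $\varepsilon$ (theorem 8). Both construct a small family of sets, one of which contains all or most of the complete part of the unknown separator and avoids one of its sides. Given that set, a known cut problem remains. The exact construction also yields a higher-order version of the maximal prime subgraphs (corollary 6) and a fixed-parameter algorithm for fill-in edges (theorem 9). We then prove lower bounds, discuss applications, and compare with existing methods.

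## Definitions and Notation

### Separations and Prime Subgraphs

Throughout, $G=(V,E)$ is an undirected graph with $n$ nodes. In the applications it is a moral graph or one of its maximal prime subgraphs. We write $G(U)$ for the subgraph induced by $U$, and often identify it with $U$. The set $N(U)$ consists of the nodes outside $U$ with a neighbor in $U$, and $N[v]=N(v)\cup\{v\}$. A set is *complete* if its nodes are pairwise adjacent. The empty set is complete.

A *separation* is a partition $(A,S,B)$ of $V$ in which $A$ and $B$ are non-empty and no edge joins them. The *separator* $S$ may be empty. A graph is *prime* if it has no separation with a complete separator. A graph has at most $n$ maximal prime subgraphs. They can be found in polynomial time, and they form a junction tree with complete separators (Leimer 1993; Olesen & Madsen 2001).

A set is *one-sided* for $(A,S,B)$ if it is disjoint from $A$ or from $B$. Complete sets are always one-sided. If $U$ is not one-sided, the separation restricts to a separation of $G(U)$.

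### Nearly Complete Separators

Instantiating a set $X$ of variables removes them from every potential and so replaces the moral graph $G$ by $G-X$.

Let $s$ and $t$ be distinct non-adjacent nodes. An *$s$–$t$ cut* is a pair $(K,X)$ of disjoint subsets of $V\setminus\{s,t\}$ such that $K$ is complete and $K\cup X$ separates $s$ from $t$. Its *cost* is $|X|$, or $w(X)=\sum_{v\in X}w(v)$ if the nodes have positive rational weights. Let $\delta(s,t)$ be the least $|X|$ in an $s$–$t$ cut. This is the least number of other variables whose instantiation leaves $s$ and $t$ in no common maximal prime subgraph. For an incomplete graph, $\delta(G)$ is the minimum over all non-adjacent pairs.

The *defect* $\tau(U)$ is the least number of nodes whose removal makes $U$ complete. It is monotone under inclusion. A *$k$-separation* is a separation with $\tau(S)\le k$. A graph is *$k$-prime* if it has no $k$-separation, that is, if it stays prime after the removal of any $k$ or fewer nodes. Complete graphs are $k$-prime for every $k$.

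By branching on non-adjacent pairs, we can test $\tau(U)\le k$ in time $2^kn^{O(1)}$ and, if so, find $Y$ with $|Y|\le k$ and $U\setminus Y$ complete. A maximal complete subset of $U$ is determined by its intersection with $Y$. Hence a set of defect at most $k$ has at most $2^k$ maximal complete subsets, and they can be listed within the same time.

Finally, $\nu(U)$ is the number of non-adjacent pairs in $U$, and $\varphi(s,t)$ is the least $\nu(S)$ over all sets $S$ separating $s$ from $t$. This is the least number of fill-in edges after which a complete set separates $s$ from $t$. Again $\varphi(G)$ is the minimum over all pairs.

**Example 1 [Asia]**
In the moralized Asia network (Lauritzen & Spiegelhalter 1988), the only incomplete maximal prime subgraph is a cycle of length four. This cycle has $\delta=\varphi=1$, and its maximal 1-prime subgraphs are its four edges. □

## Separation Relative to a Given Set

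Fix non-adjacent nodes $s,t$ and a set $\Omega\subseteq V\setminus\{s,t\}$. Given $X\subseteq V\setminus\{s,t\}$, a node $v$ is *reached* if $G-X$ has a path from $t$ to $v$ on which no node other than $v$ belongs to $\Omega$. We call $X$ *feasible relative to* $\Omega$ if $s$ is not reached and the reached nodes of $\Omega$ form a complete set.

**Lemma 1.**
*(a) If $X$ is feasible and $K$ is the set of reached nodes of $\Omega$, then $(K,X)$ is an $s$–$t$ cut.*

*(b) Let $(A,K\cup X,B)$ be a separation with $K$ complete, $s\in A$, $t\in B$ and $\Omega\cap B=\emptyset$. Then $X\cup(K\setminus\Omega)$ is feasible.*

*Proof.* (a) A path from $t$ to $s$ in $G-X$ must meet $\Omega$, since $s$ is not reached. Its first node in $\Omega$ is reached and so lies in $K$.

(b) After $X\cup(K\setminus\Omega)$ is removed, a path from $t$ can leave $B$ only through $K\cap\Omega$. All reached nodes therefore lie in $B\cup(K\cap\Omega)$. Thus $s$ is not reached, and the reached nodes of $\Omega$ lie in $K$. □

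Finding a feasible set is an instance of the Digraph Pair Cut problem of Kratsch & Wahlström (2020). Part (a) of the next lemma is their branching algorithm, and part (b) is standard threshold rounding. We include the proofs for completeness.

**Lemma 2.**
*(a) With at most $2^{k+2}$ maximum flow computations we can find a feasible set of size at most $k$ or determine that none exists. One computation suffices if $\Omega$ is complete.*

*(b) A feasible set of at most twice the minimum weight can be found in polynomial time.*

*Proof.* (a) For $T\subseteq V\setminus\{t\}$, let $\mu(T)$ be the least size of a set $X$ that leaves all of $T$ unreached. This is a minimum cut value. Replace each node $v$ by an arc $v^-\to v^+$, of infinite capacity for $s,t$ and capacity 1 otherwise. Add arcs $u^+\to v^-$ of infinite capacity for all adjacent $u,v$ with $u\notin\Omega$. The source is $t^+$, and the sinks are the $v^+$ with $v\in T$. Let $X_T$ correspond to the minimum cut closest to the source. Every node reached under $X_T$ is then reached under every optimal set for $T$.

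Start with $T=\{s\}$. Abandon the branch if $\mu(T)>k$, and return $X_T$ if it is feasible. Otherwise two non-adjacent nodes $u,v\in\Omega$ are reached under $X_T$. Every feasible set leaves one of them unreached, so we branch into $T\cup\{u\}$ and $T\cup\{v\}$. By the choice of $X_T$, the value of $\mu$ strictly increases in both branches. The depth is therefore at most $k+1$. No branching occurs when $\Omega$ is complete.

(b) Minimize $\sum_v w(v)x_v$ over non-negative $x,d$ with $x_s=x_t=d_t=0$, $d_s\ge1$, and

$$d_v\le d_u+x_v\quad(u,v\text{ adjacent},\ u\notin\Omega),$$
$$d_u+d_v\ge1\quad(u,v\in\Omega\text{ distinct and non-adjacent}).$$

A feasible set gives a solution of the same weight: let $x$ be its indicator, and let $d$ be 0 on reached nodes and 1 elsewhere.

Given an optimal solution and $\theta\in(0,\frac12)$, put $X_\theta=\{v: d_v-x_v<\theta\le d_v\}$. This set avoids $s$ and $t$. By induction along paths from $t$, every node reached under $X_\theta$ has $d_v<\theta$. Hence $X_\theta$ is feasible. For uniform $\theta$, a node $v$ lies in $X_\theta$ with probability at most $2x_v$. There are only $O(n)$ distinct sets $X_\theta$, and we return the lightest. □

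## Identifying Nearly Complete Separators

It remains to find a suitable $\Omega$. A *$k$-cover* of $G$ is a family of node sets with two properties:

- Every complete set is contained in a member.
- Every member is one-sided for every $k$-separation of $G$.

The maximal prime subgraphs form a 0-cover.

A $k$-cover can be built by repeated splitting, provided that we can find $k$-separations. A *splitting tree* is a binary tree of node sets with root $V$. Each inner set $U$ has $\tau(U)>k$, and its children are $A\cup S$ and $B\cup S$ for some $k$-separation $(A,S,B)$ of $G(U)$.

Conversely, finding $k$-separations requires a cover. We break this circle by adding one node at a time, in the manner of iterative compression (Reed, Smith, & Vetta 2004).

**Algorithm 1 [Separate Two Nodes]**
The input is a node $v$ of $G$, a $k$-cover $\mathcal F$ of $G-v$, and non-adjacent nodes $s,t$ of $G$.

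1. Let $\mathcal F^+$ consist of the sets $\Omega$ and $(\Omega\cap N(v))\cup\{v\}$ for all $\Omega\in\mathcal F$.
2. For each $\Omega\in\mathcal F^+$ and both orders of $s$ and $t$, search for a set of size at most $k$ that is feasible relative to $\Omega\setminus\{s,t\}$ (lemma 2(a)).
3. If a search succeeds, return the cut of lemma 1(a). Otherwise report $\delta(s,t)>k$. □

**Algorithm 2 [Construct $k$-Cover]**
Let $V=\{v_1,\dots,v_n\}$, $G_i=G(\{v_1,\dots,v_i\})$ and $\mathcal F_0=\{\emptyset\}$. For $i=1,\dots,n$:

1. Apply algorithm 1 to $G_i$, $v_i$, $\mathcal F_{i-1}$ and every non-adjacent pair of $G_i$. Record a $k$-separation of $G_i$ for each pair that has one.
2. Grow a splitting tree for $G_i$. As long as a leaf of defect greater than $k$ contains a recorded pair, split it by the restriction of the recorded separation.
3. Let $\mathcal F_i$ consist of the leaves of defect greater than $k$ and the maximal complete subsets of the other leaves. □

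Two lemmas are needed. The first bounds the splitting tree, although each split copies a separator of unbounded size into both children.

**Lemma 3.** *A splitting tree has at most $n^2$ leaves, and at most $n$ of them have defect greater than $k$. Every $k$-prime set is contained in a leaf.*

*Proof.* Let $\omega(U)=|U|-\tau(U)$ be the size of a largest complete subset of $U$. Consider an inner set $U$ with children $U_1=A\cup S$ and $U_2=B\cup S$. A largest complete subset of $U$ lies in one child, and the other child contains $S$. Hence
$$\omega(U_1)+\omega(U_2)\ge\omega(U)+\omega(S).$$
Since $|U_1|+|U_2|=|U|+|S|$, we obtain
$$\tau(U_1)+\tau(U_2)\le\tau(U)+\tau(S)\le\tau(U)+k. \tag{1}$$

Put $e(U)=\max\{\tau(U)-k,0\}$. Then $e(U_1)+e(U_2)\le e(U)$. This follows from (1) if both terms are positive, and from monotonicity otherwise. Consequently, the sum of $e$ over the leaves, or over any one level of the tree, is at most $e(V)\le n$.

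So at most $n$ leaves have defect greater than $k$, and each level has at most $n$ inner sets. Children are smaller than their parent, so inner sets occur on at most $n-1$ levels. There are thus at most $n(n-1)+1\le n^2$ leaves.

A $k$-prime subset of $U$ is one-sided for every $k$-separation of $G(U)$. It therefore lies in a child of $U$, and eventually in a leaf. □

**Lemma 4.** *Algorithm 1 returns an $s$–$t$ cut of cost at most $k$ if and only if one exists.*

*Proof.* A returned pair is a cut by lemma 1(a). Conversely, let $(A,K\cup X,B)$ be a separation with $K$ complete, $|X|\le k$, and $s,t$ on opposite sides. Choose $\Omega\in\mathcal F$ containing $K\setminus\{v\}$.

If $\Omega$ met both $A$ and $B$, then deleting $v$ would leave a $k$-separation of $G-v$ for which $\Omega$ is not one-sided. So $\Omega$ is one-sided. If $v\notin K$, then $\Omega$ contains $K$. If $v\in K$, then $(\Omega\cap N(v))\cup\{v\}$ contains $K$ and is still one-sided.

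In both cases a member of $\mathcal F^+$ contains $K$ and avoids one side. By lemma 1(b), $X$ is feasible relative to that member (with $s,t$ removed) for one of the two orders of $s$ and $t$. □

We can now prove the first main theorem.

**Theorem 5.** *For any graph $G$ and integer $k\ge0$, algorithm 2 runs in deterministic time $2^kn^{O(1)}$. It finds an $s$–$t$ cut of cost at most $k$ for every pair with $\delta(s,t)\le k$. It also constructs a $k$-cover of $G$ with at most $n$ incomplete and at most $2^kn^2$ complete members.*

*Proof.* We use induction on $i$. The family $\mathcal F_0$ is a $k$-cover of the empty graph. Suppose $\mathcal F_{i-1}$ is a $k$-cover of $G_{i-1}$ of the stated size.

By lemma 4, step 1 records exactly the pairs that lie on opposite sides of some $k$-separation of $G_i$. After step 2, a leaf of defect greater than $k$ contains no such pair, so it is one-sided for all $k$-separations. The other members of $\mathcal F_i$ are complete and hence also one-sided. By lemma 3, every complete set lies in a leaf and therefore in a member of $\mathcal F_i$. Lemma 3 also gives the size bounds, since each leaf of defect at most $k$ contributes at most $2^k$ members.

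For the running time, note that $(\Omega\cap N(v))\cup\{v\}$ is complete whenever $\Omega$ is. Thus $\mathcal F^+$ has at most $2n$ incomplete members, each requiring $O(2^k)$ flow computations, and $O(2^kn^2)$ complete members, each requiring $O(1)$. Algorithm 1 is called $O(n^3)$ times, and steps 2 and 3 take time $2^kn^{O(1)}$. □

The theorem extends the maximal prime subgraphs to every order $k$.

**Corollary 6.** *A graph has at most $n$ incomplete and at most $2^kn^2$ complete maximal $k$-prime subgraphs. They can be listed in time $2^kn^{O(1)}$. Any two of them intersect in a set of defect at most $k$.*

*Proof.* Grow a splitting tree, applying theorem 5 to $G(U)$ for each leaf $U$, until every leaf is $k$-prime or has defect at most $k$. Take as candidates the leaves of defect greater than $k$ and the maximal complete subsets of the other leaves. All candidates are $k$-prime.

A $k$-prime set $P$ of defect at most $k$ is complete, because a non-adjacent pair $u,v$ would give the $k$-separation $(\{u\},P\setminus\{u,v\},\{v\})$. By lemma 3, every $k$-prime set therefore lies in a candidate. Hence the maximal $k$-prime sets are the maximal candidates, and the bounds follow.

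To list them, discard the candidates properly contained in an incomplete candidate, and the complete candidates that extend to a larger complete set. Remove duplicates by sorting.

If $P$ and $P'$ are distinct maximal $k$-prime sets, then $G(P\cup P')$ has a $k$-separation $(A,S,B)$. Both sets are one-sided, and they cannot avoid the same side. Hence $P\cap P'\subseteq S$. □

**Example 2 [Many complete members]**
Take $k$ non-adjacent pairs and an independent set $I$ of $n-2k\ge1$ further nodes, and add all edges between these $k+1$ groups. A subset with two nodes of $I$ has a $k$-separation, and any other subset has defect at most $k$. So the maximal $k$-prime subgraphs are the $2^k(n-2k)$ maximal complete sets. The factor $2^k$ in corollary 6 is thus necessary. □

## The Sampling Algorithm

When $k$ is large we replace the $k$-cover by ordinary decompositions of random subgraphs. If a sample misses $X$, then the sampled part of $K$ is a complete separator between the sampled parts of $A$ and $B$. We show that a maximal prime subgraph of the sample then determines most of $K$, including its unsampled nodes.

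Let $R\subseteq V$, and let $P$ be a maximal prime subgraph of $G(R)$. A node $v\notin P$ is *linked* to $p\in P$ if $G$ has a path from $v$ to $p$ with all inner nodes in $R\setminus P$. Define the *extension* $P^*$ as follows.

- If $P$ is complete, $P^*=\bigcap_{p\in P}N[p]$.
- Otherwise, $P^*$ consists of $P$ and all nodes of $V\setminus P$ that are linked to two non-adjacent nodes of $P$.

Let $\mathcal F(R)$ consist of these extensions and the sets $N[v]$ for $v\in V$. It has at most $2n$ members and is computable in polynomial time.

**Algorithm 3 [Approximate Cut]**
The input is a weighted graph with least weight $w_{\min}$, non-adjacent nodes $s,t$, and $0<\varepsilon\le1$.

1. If $\delta(s,t)=0$, return a cut of cost 0 (theorem 5 with $k=0$).
2. For every $W=2^jw_{\min}\le2w(V)$, $j=0,1,\dots$, put $\lambda=4\ln(4n)/(\varepsilon W)$ and **repeat** $\lceil 2(4n)^{4/\varepsilon}\rceil$ times:

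   (a) Put each node $v$ into $R$ independently with probability $1-e^{-\lambda w(v)}$.

   (b) Compute the maximal prime subgraphs of $G(R)$ and the family $\mathcal F(R)$.

   (c) For each $\Omega\in\mathcal F(R)$ and both orders of $s$ and $t$, apply lemmas 2(b) and 1(a) to $\Omega\setminus\{s,t\}$.
3. Return the cheapest cut found. □

**Lemma 7.** *Let $(A,K\cup X,B)$ be a separation with $K$ complete and disjoint from $X$. Let $\lambda>0$ and $h=\ln(4n)/\lambda$, and draw $R$ as in step 2(a). With probability at least $\frac12e^{-\lambda w(X)}$, some $\Omega\in\mathcal F(R)$ is one-sided and satisfies $w(K\setminus\Omega)\le h$.*

*Proof.* If some $a\in A\cup B$ has $w(K\setminus N(a))\le h$, then $\Omega=N[a]$ works for every $R$. Assume from now on that there is no such node.

The set $R$ misses $X$ with probability $e^{-\lambda w(X)}$. Condition on this event and on $R_0=R\cap(A\cup B)$. The set $Q=R\cap K$ is independent of both.

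Let $\mathcal D$ consist of the singletons of $A\cup B$ and the connected components of $G(R_0)$. This is a fixed family of at most $2n$ sets. If $D\in\mathcal D$ has $w(K\setminus N(D))>h$, then
$$\Pr[Q\subseteq N(D)]=e^{-\lambda w(K\setminus N(D))}<\frac1{4n}.$$
So with conditional probability at least $\frac12$,
$$\text{every }D\in\mathcal D\text{ with }Q\subseteq N(D)\text{ has }w(K\setminus N(D))\le h. \tag{2}$$
Suppose (2) holds. Applied to the singletons, it shows that
$$\text{every node of }A\cup B\text{ has a non-neighbor in }Q. \tag{3}$$
In particular $Q$ is non-empty. Being complete, $Q$ lies in a maximal prime subgraph $P$ of $G(R)$. We show that $\Omega=P^*$ works. There are two cases.

1. *$P$ is complete.* Then (3) gives $P=Q$ and $K\subseteq P^*\subseteq K\cup X$, as required.

2. *$P$ is incomplete.* Then $P\setminus Q$ is non-empty. It is connected, since otherwise $Q$ would be a complete separator of $G(P)$. Every node of $Q$ has a neighbor in $P\setminus Q$, since otherwise the nodes of $Q$ that do would form a complete separator of $G(P)$. Let $D$ be the component of $G(R_0)$ containing $P\setminus Q$. By symmetry we may assume $D\subseteq A$. We have $Q\subseteq N(D)$, so $w(K\setminus N(D))\le h$ by (2).

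   Let $v\in (K\cap N(D))\setminus P$. Follow a path from $v$ through $D$ until it first meets $P$, at a node $z\in P\setminus Q$. Then $v$ is linked to $z$. By (3), $z$ has a non-neighbor $q\in Q$. Since $K$ is complete, $v$ is adjacent to $q$ and hence linked to it. Thus $v\in P^*$. It follows that $K\cap N(D)\subseteq P^*$, and so $w(K\setminus P^*)\le h$.

   Finally, $P\subseteq A\cup Q$ and $R\setminus P\subseteq A\cup B$. A path linking a node of $B$ to $P$ must meet $K\cup X$, and it can do so only in its last node. Nodes of $B$ are therefore linked only to nodes of the complete set $Q$. Hence $P^*\cap B=\emptyset$. □

**Theorem 8.** *For every fixed $\varepsilon\in(0,1]$, algorithm 3 runs in polynomial time on every graph with positive rational node weights. It always returns an $s$–$t$ cut. With probability at least $\frac12$, the cost of this cut is at most $2+\varepsilon$ times the minimum.*

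*Proof.* Let $(K,X)$ be an optimal cut, with separation $(A,K\cup X,B)$. Step 1 handles $X=\emptyset$. Otherwise some value of $W$ satisfies $w(X)\le W<2w(X)$. For this value,
$$h=\frac{\varepsilon W}{4}\le\frac\varepsilon2\,w(X),\qquad e^{-\lambda w(X)}\ge(4n)^{-4/\varepsilon}.$$
By lemma 7, with probability at least $1-1/e$ some repetition produces a one-sided $\Omega$ with $w(K\setminus\Omega)\le h$.

By lemma 1(b), $X\cup(K\setminus\Omega)$ is then feasible for one of the two orders of $s$ and $t$. Its weight is at most $(1+\varepsilon/2)w(X)$, so lemma 2(b) gives a cut of cost at most $(2+\varepsilon)w(X)$.

The running time is $n^{O(1/\varepsilon)}$ times a fixed polynomial in the input length. Computing the sampling probabilities to $O(\varepsilon^{-1}\log n)$ bits keeps the success probability above $\frac12$. □

Running the algorithm for all non-adjacent pairs gives the same guarantee for the cheapest way to make $G$ decomposable.

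## Decomposition by Fill-in Edges

We use the treewidth reduction of Marx, O'Sullivan, & Razgon (2013). The *torso* of a node set $C$ is the graph on $C$ in which two nodes are adjacent if some path with no inner node in $C$ joins them. For $s,t\in C$, a subset of $C\setminus\{s,t\}$ separates $s$ from $t$ in the torso exactly when it does so in the graph.

Their result is the following. Given non-adjacent $s,t$ and an integer $\ell$, one can compute in time $f_0(\ell)n^{O(1)}$ a set $C$ that contains $s$, $t$ and all inclusion-minimal $s$–$t$ separators of size at most $\ell$, and whose torso has treewidth at most $g(\ell)$. Here $f_0$ and $g$ are computable.

Our separators may be large, so we first identify all but $2k$ of their nodes.

**Theorem 9.** *There is a computable function $f$ such that $\varphi(s,t)\le k$ can be decided in time $f(k)n^{O(1)}$ on every graph.*

*Proof.* Suppose $S$ separates $s$ from $t$ and $\nu(S)\le k$. We may take $S$ inclusion-minimal. Then the components of $s$ and of $t$ in $G-S$ both have neighborhood $S$.

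Since $\tau(S)\le k$, the $k$-cover of theorem 5 has a one-sided member $\Omega$ with $|S\setminus\Omega|\le k$. Remove $s$ and $t$ from $\Omega$. After exchanging $s$ and $t$ if necessary, $\Omega$ avoids the component $B$ of $t$.

Put $d(v)=|N(v)\cap\Omega|$, choose $b\in B$ maximizing $d(b)$, and let $Z=N(b)\cap\Omega$. Then $Z\subseteq S\cap\Omega$. There are two cases.

1. *$|S\cap\Omega|>|Z|+k$.* Every $x\in S\setminus\Omega$ has at most $k$ non-neighbors in $S$, so $d(x)\ge|S\cap\Omega|-k>d(b)$. The set $\{v\notin\Omega:d(v)\le d(b)\}$ therefore contains $B$ and avoids $S$. Its component containing $t$ is $B$. So $\Omega$ and $b$ determine $S=N(B)$.

2. *$|S\cap\Omega|\le|Z|+k$.* Then $Y=S\setminus Z$ has at most $2k$ nodes and is an inclusion-minimal $s$–$t$ separator of $G-Z$. Writing $c(y)$ for the number of non-neighbors of $y$ in $Z$, we have
$$\nu(S)=\nu(Z)+\nu(Y)+\sum_{y\in Y}c(y). \tag{4}$$
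Apply treewidth reduction to $G-Z$ with $\ell=2k$. In the torso, mark the edges that belong to $G$, and label each node $y$ by $\min\{c(y),k+1\}$. We must decide whether some set $Y$ of at most $2k$ nodes separates $s$ from $t$ and makes (4) at most $k$. This is a monadic second-order property of the labeled torso, with a formula whose length is bounded in terms of $k$. By Courcelle's theorem (Courcelle 1990), it is decidable in linear time for fixed $k$, since the treewidth is bounded.

The algorithm tries both cases for every $\Omega$, every $b$, and both orders of $s$ and $t$. In case 1 it checks the candidate directly. In case 2 every solution $Y$ gives a separator $Z\cup Y$ with at most $k$ missing edges. So it accepts exactly when $\varphi(s,t)\le k$. □

## Lower Bounds

Every prime graph $G$ with at least three nodes is a maximal prime subgraph of a moral graph. To see this, make its nodes roots and give the two ends of each edge a new common child. The two parents of a child separate it from the rest. The following bounds thus apply to maximal prime subgraphs of networks with at most two parents per variable.

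Let $H$ be a graph on $\{1,\dots,r\}$ with at least one edge, and let $\mathrm{vc}(H)$ be its vertex cover number.

**Proposition 10.** *One can construct in polynomial time a prime graph $G$ with nodes $s,t$ such that $\delta(G)=\delta(s,t)=\mathrm{vc}(H)$.*

*Proof.* Take the complement of $H$ and two new complete sets $C_s\ni s$ and $C_t\ni t$ of $r$ nodes each. Join both sets to all of $V(H)$, but not to each other. The separation $(C_s,V(H),C_t)$ has defect $\mathrm{vc}(H)$.

In any separation $(A,S,B)$, the set $A\cup B$ is connected in the complement of $G$. It therefore lies within $V(H)$ or within $C_s\cup C_t$. In the first case $\tau(S)\ge r$, and in the second $\tau(S)\ge\mathrm{vc}(H)\ge1$. □

Hence computing $\delta$ is NP-hard. Under the exponential time hypothesis it has no $2^{o(k)}n^{O(1)}$ algorithm (Impagliazzo, Paturi, & Zane 2001). Under the unique games conjecture, approximating it within any constant below 2 is NP-hard (Khot & Regev 2008). The constant 2 in theorem 8 is then optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

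**Proposition 11.** *Given a prime graph $G$ and an integer $k$, deciding whether $\varphi(G)\le k$ is NP-hard. The same holds for $\varphi(s,t)$.*

*Proof.* Given $H$ and $c\le r$, put $y=r^2(r+1)+1$, $z=yr^2$ and $k=z(c+1)-1$. The graph $G$ consists of the following disjoint complete sets:

- $Y_1,\dots,Y_r$, each of size $y$, with union $Y$;
- $P=\{p_1,\dots,p_r\}$;
- $Z$, of size $z$;
- $C_s$ and $C_t$, each of size $k+1$.

Join $Y_i$ to $Y_j$ whenever $ij\notin E(H)$. Also join $p_i$ to $Y_i$, $Z$ to $Y$, $C_s$ to $Y\cup Z$, and $C_t$ to $P\cup Z$.

If $I$ is a vertex cover with $|I|\le c$, then $Z\cup\{p_i:i\in I\}\cup\bigcup_{i\notin I}Y_i$ separates $C_s$ from $C_t$. It misses $z|I|+y|I|(r-|I|)\le k$ edges.

Conversely, let $S$ be any separator with $\nu(S)\le k$. If $C_s\subseteq S$, then $S$ avoids $P\cup C_t$, because each node there has $k+1$ non-neighbors in $C_s$. The set $P\cup C_t$ is connected and contains a neighbor of every node of $Y\cup Z$. So $G-S$ would be connected. The same argument with $Y\cup C_s$ excludes $C_t\subseteq S$.

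Choose $s\in C_s\setminus S$ and $t\in C_t\setminus S$. Every node lies in $N[s]\cup N[t]$, so $S$ separates $s$ from $t$. Hence $Z\subseteq S$, and for every $i$ we have $p_i\in S$ or $Y_i\subseteq S$.

Let $I=\{i:p_i\in S\}$. Then $z|I|\le k$, so $|I|\le c$. An edge of $H$ with both ends outside $I$ would contribute $y^2>z(r+1)>k$ missing edges. Thus $I$ is a vertex cover. It is non-empty, so $S$ is incomplete, which also shows that $G$ is prime. □

## Applications

In this section every variable has at least two states, and $w(v)$ is the binary logarithm of its number of states. Rounding these weights to rationals affects only the value of $\varepsilon$.

### Conditioning and Hybrid Propagation

Conditioning on $X$ requires one propagation for each of its $2^{w(X)}$ joint states. Suppose some conditioning set with $M$ joint states leaves two given variables in no common maximal prime subgraph. Theorem 8 finds such a set with at most $M^{2+\varepsilon}$ joint states, with probability at least $\frac12$. The resulting subgraphs can then be assigned to different inference methods.

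### Triangulation by Divide and Conquer

Given a cut $(K,X)$, we may complete $K\cup X$ and triangulate the two sides independently. The loss is controlled by $X$ alone. Some cluster of an optimal junction tree for $G$ contains $K$, so adding $X$ to every cluster gives a junction tree for the graph in which $K\cup X$ is complete. Thus one split raises the optimal width by at most $|X|$ and the optimal total table size by a factor of at most $2^{w(X)}$, however large $K$ is. These losses may accumulate over repeated splits.

## Comparison with Existing Methods

For $k=0$, theorem 5 solves the problem treated by Tarjan (1985), Leimer (1993) and Olesen & Madsen (2001). For $k=1$, it finds the almost-clique separators of Bodlaender & Koster (2006), for which Tamaki (2021) gives a fast listing heuristic. Extending the exact method for $k=1$ takes time $O(n^{k+1}|E|)$. Theorem 5 removes $k$ from the exponent of $n$. It uses $O(2^kn^5)$ flow computations, however, so exhaustive search remains preferable for very small $k$.

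Separators made of a complete set and a few further nodes are used for chordal vertex deletion (Jansen & Pilipczuk 2018). There, induced four-cycles are removed first, so that the maximal complete sets can be enumerated. Our algorithms need no such assumption. Covering exponentially many complete sets by a small family is an idea familiar from list partition problems (Feder et al. 2003). The members of a $k$-cover are analogous to the inseparable sets of Carmesin et al. (2014), with defect in place of size. The union bound in lemma 7 is an $\varepsilon$-net argument (Haussler & Welzl 1987).

The way near-completeness is measured matters. Finding an $s$–$t$ separator with independence number at most $k$ is NP-complete for every fixed $k\ge3$ (Dallard et al. 2025). Chudnovsky & Maier (2026) recently solved the case $k=2$ in polynomial time. Like theorem 9, their algorithm begins by identifying part of the separator among a limited number of candidates. By theorems 5 and 9, the defect and the number of missing edges are fixed-parameter tractable measures.

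## Conclusion

We have studied how far a prime graph is from being decomposable. The number $k$ of variables that must be instantiated can be computed in time $2^kn^{O(1)}$. Its weighted version can be approximated within $2+\varepsilon$ in randomized polynomial time for fixed $\varepsilon$, and the constant 2 is optimal under the conjectures stated above. The number of fill-in edges required is NP-hard to compute but fixed-parameter tractable.

The results are theoretical, and no experiments have been performed. The separations found need not be balanced. It remains open whether the approximation can be derandomized and whether the fill-in problem has a constant-factor approximation.
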